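# Exact Equivariance in Polynomial Time with the Full Gain of Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a kernel machine trained with full data augmentation can be converted, deterministically and in polynomial time, into an exactly equivariant network that agrees with it on every input up to any inverse-polynomial error. This holds for all compact Lie groups and for Gaussian and Matérn kernels, as well as for infinite ensembles of wide fully-connected ReLU networks. The width of the network depends neither on the group nor on the input dimension. As a consequence, an efficient and exactly invariant estimator attains the minimax rates of invariant Sobolev regression. For arbitrary kernels accessed only through evaluations, we prove that exact invariance can require one evaluation per group element. These results answer two questions of Soleymani, Tahmasebi, Jegelka and Jaillet.

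## 1 Introduction

Training a kernel machine on all transformed copies of its data has two benefits. The predictor is exactly symmetric, and it attains the optimal sample complexity for symmetric targets (Tahmasebi & Jegelka, 2023). However, a graph on $v$ vertices has up to $v!$ transformed copies, and a point cloud has a continuum of them. Sampling the group is affordable, but gives up exactness.

Soleymani et al. (2025) obtained exact invariance in polynomial time, given oracles for the Laplace–Beltrami eigenfunctions of the data manifold. Their risk bound is that of learning without invariance. They asked:

1. Can the improved minimax rates of invariant learning be reached in time polynomial in the sample size, the dimension and $\log|G|$?
2. Can the geometric oracles be replaced by the kernel trick?

We answer the first question affirmatively. The second has a positive answer for the standard radial kernels and a negative answer for arbitrary kernels. Both positive answers follow from a stronger statement: *the fully augmented predictor itself* can be reproduced by an exactly equivariant network of polynomial size. No knowledge of the data distribution is needed.

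Our starting point is the argument by which Gerken & Kessel (2024) proved that deep ensembles are equivariant. On augmented data, the group commutes with the Gram matrix, and hence with functions of it. They apply this to the function that solves the training dynamics. We apply it to a spectral cutoff. The full Gram matrix is too large to diagonalize, so we build the features one polynomial degree at a time and cut off a small covariance matrix at each degree. Each cutoff preserves the symmetry exactly, and the errors only add.

Our contributions are:

- Theorem 5.4 converts the fully augmented predictor into an exactly equivariant network. The group enters the running time only through its number of generators.
- Theorem 6.1 and Lemma 6.2 show that this is impossible for arbitrary black-box kernels, and NP-hard at exponentially small error.
- Corollaries 7.1 and 7.2 give efficient, exactly invariant estimators with the risk bounds of full augmentation, including the minimax Sobolev rates.

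## 2 Related Works

**Emergent equivariance.** Gerken & Kessel (2024) treat infinitely wide ensembles, and Nordenfors & Flinth (2024) treat finite widths. In both cases exactness is obtained for infinitely many members. Misof et al. (2024) identify augmented ensembles with ensembles of group convolutional networks, whose feature maps are indexed by the whole group. The equivalence of augmentation and kernel averaging appears in Dao et al. (2019) and Li et al. (2019). Matrix-valued averaged kernels were studied by Reisert & Burkhardt (2007).

**The cost of exact symmetry.** Soleymani et al. (2026) extend their algorithm to infinite groups. Its Sobolev guarantee remains the rate without invariance. For finite-dimensional feature spaces it is statistically optimal, in time polynomial in the number of features. Random subsets of the group give the optimal rates with only approximate invariance (Tahmasebi et al., 2026). Exact symmetry by linear averaging needs the whole group (Tahmasebi & Weber, 2025), and exact quadrature is also costly (Klintebäck et al., 2026). Canonicalization can be unavoidably discontinuous (Dym et al., 2024).

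**Truncated tensor products.** Alternating tensor products with spectral truncation is not new. It underlies tensor trains (Oseledets, 2011), learned tensor-network features (Stoudenmire, 2018) and implicit moment estimation (Liu & Li, 2022). The closest construction is that of Nigam et al. (2020), who contract rotation-equivariant atomic features by principal components at each order. Our hidden layers are essentially theirs, for a general group. What is new, to our knowledge, is the proof that polynomial width reproduces fully augmented kernel training for every group and dataset.

## 3 Isotropic Kernels and Deep Ensembles

This section introduces the kernels and the training procedure.

**Isotropic kernels.** Let $X$ be the unit ball of $\mathbb R^d$ and write $\hat x=x/|x|$, with $\hat 0=0$. We call a kernel *isotropic* if

$$K(x,x')=\sum_{k\ge0}a_k(|x|,|x'|)\,\langle \hat x,\hat x'\rangle^k, \tag{1}$$

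where the $a_k$ are continuous positive semidefinite kernels on $[0,1]$ and $a_k(0,0)=0$ for $k\ge1$. We require the tails

$$\tau_j=\sup_{r\in[0,1]}\sum_{k\ge j}a_k(r,r)$$

to satisfy $\tau_0\le1$ and $\tau_j\to0$. Writing $a_k(r,r')=\langle\alpha_k(r),\alpha_k(r')\rangle$ gives the feature map

$$\Phi(x)=\bigoplus_{k\ge0}\alpha_k(|x|)\otimes\hat x^{\otimes k}\in\mathcal H,\qquad \|\Phi(x)\|\le1 .$$

**Examples.** Put $\kappa_r(u)=\sum_k a_k(r,r)u^k$. Since $1-(1-1/j)^k\ge1/2$ for $k\ge j\ge1$,

$$\kappa_r(1)-\kappa_r(u)\le A(1-u)^\gamma\ \text{ for all } r,u\in[0,1]\quad\Longrightarrow\quad \tau_j\le2Aj^{-\gamma}. \tag{2}$$

Every mixture $\int e^{-z|x-x'|^2}\omega(dz)$ of Gaussian kernels is isotropic, with

$$a_k(r,r')=\frac{(2rr')^k}{k!}\int z^ke^{-z(r^2+r'^2)}\,\omega(dz).$$

For the Gaussian kernel $e^{-|x-x'|^2/2\ell^2}$, the $\tau_j$ are the tails of a Poisson variable of mean $\ell^{-2}$. The Matérn kernel of smoothness $\nu$ is a mixture satisfying (2) with $\gamma=\min(\nu,1/2)$.

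The neural tangent kernel (NTK) of a bias-free, fully-connected ReLU network of fixed depth is $|x||x'|\kappa(\langle\hat x,\hat x'\rangle)$. The function $\kappa$ is built from arc-cosine kernels by sums, products and compositions. It therefore has nonnegative Taylor coefficients, and it satisfies (2) with $\gamma=1/2$ (see Bietti & Bach, 2021).

**Training.** Consider models $f=W\Phi$ with $W:\mathcal H\to\mathbb R^m$, and let $\|W\|$ be the Hilbert–Schmidt norm. The kernel norm $\|f\|_K$ is the least $\|W\|$ representing $f$, so $\sup_x|f(x)|\le\|f\|_K$. For an average $\mathbb E$ over training data and $\lambda\ge0$, set

$$\mathcal L(W)=\tfrac12\mathbb E|W\Phi(x)-y|^2+\tfrac\lambda2\|W\|^2,\qquad \dot W_t=-\nabla\mathcal L(W_t),\qquad W_0=0 . \tag{3}$$

The predictor $\bar f_t=W_t\Phi$ obeys

$$\partial_t\bar f_t(x)=-\mathbb E_{(x',y')}\big[K(x,x')(\bar f_t(x')-y')\big]-\lambda\bar f_t(x). \tag{4}$$

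For $\lambda>0$ and $t=\infty$, this is kernel ridge regression. For $\lambda=0$ and the NTK, it is the mean of an infinite ensemble of infinitely wide networks at time $t$ (Lee et al., 2019).

## 4 Data Augmentation and Equivariant Networks

**Data augmentation.** Let $G$ be a compact Lie group, possibly finite, with Haar probability measure $dg$. It acts on $\mathbb R^d$ and $\mathbb R^m$ by orthogonal representations $\rho_X$ and $\rho_Y$. Given arbitrary samples $(x_i,y_i)_{i\le n}$ in $X\times\mathbb R^m$, the average in (3) is from now on the fully augmented one,

$$\mathbb E\,h(x,y)=\frac1n\sum_{i=1}^n\int_G h(\rho_X(g)x_i,\rho_Y(g)y_i)\,dg .$$

We write $Y^2=\frac1n\sum_i|y_i|^2$.

**Generators.** The algorithm receives the matrices $\rho_X(g_j)$ and $\rho_Y(g_j)$ for elements $g_1,\dots,g_p$ that generate a dense subgroup. Such elements always exist, and $p\le\log_2|G|$ suffices for finite groups.

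For a continuous orthogonal representation $\rho$, the average $P_\rho=\int\rho(g)\,dg$ is the orthogonal projector onto the fixed vectors. A vector is fixed by $G$ exactly when it is fixed by the generators. Hence

$$P_\rho=\text{the projector onto }\ker\sum_{j=1}^p(\rho(g_j)-I)^\top(\rho(g_j)-I). \tag{5}$$

This standard reduction is also used by Finzi et al. (2021) and Soleymani et al. (2025).

**Equivariant networks.** We construct networks of the form

$$\phi_0(x)=1,\qquad \phi_k(x)=U_k^\top\big(\phi_{k-1}(x)\otimes\hat x\big),\qquad F(x)=\sum_{k=0}^LR_k(|x|)\,\phi_k(x). \tag{6}$$

Layer $k$ carries an orthogonal representation $\rho_k$, with $\rho_0$ trivial. The weights satisfy

$$U_k^\top(\rho_{k-1}\otimes\rho_X)=\rho_kU_k^\top,\qquad R_k(r)\rho_k=\rho_YR_k(r).$$

Thus every layer is equivariant, and so is $F$. The *depth* is $L$ and the *width* is $\max_k\dim\phi_k$.

## 5 Exact Equivariance in Polynomial Time

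We now build a network (6) that reproduces $\bar f_t$. The construction has three steps.

**Assumptions.** The kernel is isotropic. Running time counts exact real arithmetic operations, evaluations of elementary functions and evaluations of the scalar coefficients $a_k$. A symmetric eigendecomposition is charged cubic cost.

**Step 1:** Fix a width budget $w\ge1$. Given $\phi_{k-1}$, form the candidate features and their augmented covariance,

$$z_k(x)=\phi_{k-1}(x)\otimes\hat x,\qquad C_k=\mathbb E\big[z_k(x)z_k(x)^\top\big].$$

Let the columns of $U_k$ be an orthonormal basis for the sum of the eigenspaces of $C_k$ with eigenvalue greater than $1/w$. If there are none, this layer and all later layers are empty. Augmentation makes $C_k$ commute with the group, so the retained space is again a representation.

**Lemma 5.1 (Equivariant truncation).** *These layers are equivariant and have width at most $w$. The first $L$ of them can be computed in time polynomial in $n,d,p,L,w$.*

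*Proof.* See Appendix A.1.

**Step 2:** The layers define a truncated kernel

$$\tilde K(x,x')=\sum_{k=0}^La_k(|x|,|x'|)\,\langle\phi_k(x),\phi_k(x')\rangle .$$

It need not be close to $K$ pointwise. If the augmented samples consist of exponentially many nearly orthogonal points, most of each feature vector may be discarded. What matters for training is the operator norm, defined for a positive semidefinite kernel $N$ by

$$\|N\|_{\mathrm{op}}=\sup_{\mathbb E b^2\le1}\ \mathbb E_{(x,y)}\mathbb E_{(x',y')}\big[b(x,y)\,N(x,x')\,b(x',y')\big].$$

Each cutoff discards a kernel of operator norm at most $1/w$, and later layers do not amplify this loss.

**Lemma 5.2 (Truncation error).** *There is an orthogonal projector $Q$ on $\mathcal H$, commuting with $G$, such that $\tilde K(x,x')=\langle Q\Phi(x),Q\Phi(x')\rangle$. Moreover,*

$$\|K-\tilde K\|_{\mathrm{op}}\le\frac{\tau_1+\dots+\tau_L}{w}+\tau_{L+1}.$$

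*Proof.* See Appendix A.2.

**Step 3:** Let $F_t$ be the result of the augmented training (3) with the features $Q\Phi$. Define the $m\times m$ matrices

$$\Gamma(x,x')=\sum_{k=0}^La_k(|x|,|x'|)\,\big(\phi_k(x)^\top\otimes I_m\big)P_{\rho_k\otimes\rho_Y}\big(\phi_k(x')\otimes I_m\big).$$

Let $\mathbf\Gamma$ be the positive semidefinite $nm\times nm$ matrix with blocks $\Gamma(x_i,x_j)$, and let $\mathbf y$ be the stacked labels.

**Lemma 5.3 (Truncated training).** *We have*

$$\|F_t-\bar f_t\|_K\le Y\min(t,1/\lambda)\,\|K-\tilde K\|_{\mathrm{op}}^{1/2}.$$

*The predictor $F_t$ is a network of the form (6), given by*

$$F_t(x)=\sum_{i=1}^n\Gamma(x,x_i)\beta_i(t),\qquad \beta(t)=\frac1n\int_0^te^{-t'(\mathbf\Gamma/n+\lambda)}\,\mathbf y\,dt'. \tag{7}$$

*Proof.* See Appendix A.3.

Formula (7) involves only the $n$ original samples. Combining the three steps gives the main result.

**Theorem 5.4 (Exact equivariance in polynomial time).** *Let $\epsilon\in(0,1)$ and $T\ge1$. Choose $L\ge1$ and $w$ such that*

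$$\tau_{L+1}\le\frac{\epsilon^2}{2T^2},\qquad w=\frac{2T^2}{\epsilon^2}\max\{1,\tau_1+\dots+\tau_L\}.$$

*Let $t\in[0,\infty]$ and $\lambda\ge0$ satisfy $\min(t,1/\lambda)\le T$. A deterministic algorithm computes a network $F_t$ of the form (6), with depth $L$ and width at most $w$, such that*

1. *$F_t(\rho_X(g)x)=\rho_Y(g)F_t(x)$ for all $g\in G$ and $x\in X$;*
2. *$\sup_{x\in X}|F_t(x)-\bar f_t(x)|\le\|F_t-\bar f_t\|_K\le\epsilon Y$.*

*Construction and evaluation take time polynomial in $n,d,m,p,L,w$.*

*Proof.* See Appendix A.4.

For the Gaussian kernel, one can take

$$L=O\big(\ell^{-2}+\log(2T/\epsilon)\big),\qquad w=2(T/\epsilon)^2\max\{1,\ell^{-2}\}.$$

Under (2), both $L$ and $w$ are polynomial in $T/\epsilon$. For ReLU ensembles, both are $O((T/\epsilon)^4)$. By comparison, a finite-dimensional method applied to all polynomials of degree at most $L$ would need $\binom{d+L}{L}$ features.

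## 6 Limitations: Black-Box Kernels and High Precision

We now examine how the theorem depends on the structure of the kernel and on the accuracy.

**The kernel trick.** Suppose that inner products can be recovered from kernel values. This holds for injective dot-product kernels on the sphere. It also holds for Gaussian and Matérn kernels, with the origin as a reference point. The algorithm then needs only to evaluate the kernel and apply generators to points.

To see this, let $V$ be the span of the augmented inputs. Choose a basis of the span of the $x_i$ among the $x_i$, and keep adding images of basis points under generators until the span stops growing. This gives a basis of $V$ after at most $n+dp$ independence tests. Gram matrices decide these tests and yield the action of the generators on $V$. Finally, the range of $C_k$ lies in $\mathbb R^{\dim\phi_{k-1}}\otimes V$. So $F_t(x)$ depends only on $|x|$ and the projection of $x$ to $V$, and a prediction takes at most $d+1$ kernel evaluations.

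**Arbitrary kernels.** Call a predictor *kernelized* if, after unrestricted training, it treats a test input $x$ as follows. It deterministically and adaptively requests values $K(z,z')$, where each argument is specified as $gx$ or $gx_i$ with $g\in G$. It then outputs an arbitrary function of the answers.

**Theorem 6.1 (Lower bound for black-box kernels).** *Let $|G|>1$ be a prime power. There are a finite $G$-set, a positive semidefinite kernel on it with $K(x,x)=1$ and $K(gx,gx')=K(x,x')$, and a single training sample with invariant label $1$, such that the following holds. For any $t\ge1$ and $\lambda\le1$, every invariant kernelized predictor that is uniformly within $1/10$ of $\bar f_t$ makes at least $|G|$ requests on some input.*

*Proof.* See Appendix A.5.

Averaging over the group computes $\bar f_t$ with $|G|$ requests, so the bound is exact. For sign flips of $b$ coordinates it equals $2^b$. Unlike the lower bound of Tahmasebi & Weber (2025), it covers adaptive and nonlinear procedures.

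**High precision.** The polynomial dependence on $1/\epsilon$ cannot be made polylogarithmic unless NP-hard problems are tractable.

**Lemma 6.2.** *For the kernels $\langle x,x'\rangle^k$ and the symmetric group acting on graphs, approximating $\bar f_\infty(x)$ at $\lambda=1$ to within $2^{-b}$ is NP-hard, with $k$ and $b$ given in unary.*

*Proof.* See Appendix A.6.

**Scope.** We count arithmetic operations and do not analyze rounding errors. The exponents in the running time are not optimized. Convolutional kernels and networks outside the kernel regime are not covered.

## 7 Applications

We turn to the statistical consequences. Let $m=1$ with $\rho_Y$ trivial. Suppose the samples are i.i.d., the conditional mean of $y$ is an invariant function $f^\star$, and its conditional variance is at most $\sigma^2$. The risk $\mathcal R(F)$ is the expected squared distance from $F$ to $f^\star$ in $L^2$ of the input distribution.

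**Arbitrary input distributions.** Let $\mu_j$ be the eigenvalues, under this distribution, of the averaged kernel $K_G(x,x')=\int K(x,\rho_X(g)x')\,dg$. Its effective dimension is $D_G(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$.

**Corollary 7.1.** *Let $K$ satisfy (2) with fixed $A$ and $\gamma>0$, let $\|f^\star\|_K\le B$, and let $\lambda\ge1/n$. In time polynomial in $n,d,p$, one can compute an exactly invariant estimator $F$ with*

$$\mathcal R(F)^{1/2}\le\Big(4\lambda B^2+\frac{2\sigma^2D_G(\lambda)}n\Big)^{1/2}+\frac{(B^2+\sigma^2)^{1/2}}n .$$

**Sobolev regression.** Let the inputs be uniform on a smooth, closed, connected submanifold $\mathcal M\subset X$ that is preserved by $G$. Up to scaling, every isometric action of a compact Lie group on a closed connected Riemannian manifold has such a realization (Moore & Schlafly, 1980). Let $q=\dim(\mathcal M/G)$, and assume $q\ge1$.

**Corollary 7.2.** *Fix $s>\dim(\mathcal M)/2$. In time polynomial in $n,d,p$, one can compute an exactly invariant estimator $F$ such that, for all sufficiently large $n$ and all invariant $f^\star$ in the unit ball of $H^s(\mathcal M)$,*

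$$\mathcal R(F)\le C\Big(\frac{\operatorname{vol}(\mathcal M/G)}n\Big)^{2s/(2s+q)} .$$

*The constant $C$ depends only on $\mathcal M$, $s$ and $\sigma$.*

Both corollaries are proved in Appendix A.7. The rate matches the minimax lower bound of Tahmasebi & Jegelka (2023), in the exponent and in the volume factor. The previous guarantee for efficient, exactly invariant estimators was $n^{-2s/(2s+\dim\mathcal M)}$. Appendix A.7 also derives the improved rate in the oracle model of Soleymani et al., where the argument is simpler.

## 8 Conclusions

Data augmentation makes the group commute with the second moments of the features. Gerken & Kessel used this to show that infinite ensembles are equivariant. Applied one degree at a time, the same fact turns such an ensemble into a single equivariant network of polynomial size. For the standard isotropic kernels, exact symmetry, the statistical gain of full augmentation and polynomial running time are therefore compatible. For arbitrary black-box kernels, the fully augmented predictor admits no such efficient conversion.

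It remains to find the optimal width as a function of $\epsilon$, and to determine which feature-learning networks can be converted in the same way.

## Appendix A: Proofs

### A.1 Equivariant Truncation

*Proof of Lemma 5.1.* Assume inductively that $\phi_{k-1}(\rho_X(g)x)=\rho_{k-1}(g)\phi_{k-1}(x)$ and $|\phi_{k-1}(x)|\le1$. Both hold for $\phi_0$. Put $\pi_k=\rho_{k-1}\otimes\rho_X$, so that $z_k(\rho_X(g)x)=\pi_k(g)z_k(x)$. Invariance of the augmented average gives

$$\pi_k(g)C_k\pi_k(g)^\top=C_k .$$

Hence $\pi_k(g)$ commutes with every function of $C_k$, and in particular with $U_kU_k^\top=\mathbf 1_{(1/w,\infty)}(C_k)$. It follows that $\rho_k=U_k^\top\pi_kU_k$ is an orthogonal representation with

$$U_k^\top\pi_k=\rho_kU_k^\top,\qquad \pi_kU_k=U_k\rho_k .$$

Thus $\phi_k$ is equivariant and $|\phi_k|\le|z_k|\le1$, which closes the induction. Since $\operatorname{tr}C_k\le1$, at most $w$ eigenvalues exceed $1/w$.

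For the running time, note that

$$\operatorname{vec}C_k=P_{\pi_k\otimes\pi_k}\,\frac1n\sum_{i=1}^nz_k(x_i)\otimes z_k(x_i).$$

By (5), this projector is obtained from the matrices $\pi_k(g_j)$ by one eigendecomposition in dimension at most $(wd)^2$. Diagonalizing $C_k$ then gives $U_k$, the matrices $\rho_k(g_j)$ and the vectors $\phi_k(x_i)$. These are all that the next layer needs. ∎

### A.2 Truncation Error

*Proof of Lemma 5.2.* Define isometries $V_k:\mathbb R^{\dim\phi_k}\to(\mathbb R^d)^{\otimes k}$ by $V_0=1$ and $V_k=(V_{k-1}\otimes I_d)U_k$. By induction,

$$V_k^\top\hat x^{\otimes k}=\phi_k(x),\qquad \rho_X^{\otimes k}V_k=V_k\rho_k .$$

The group acts on $\mathcal H$ by $\rho_{\mathcal H}=\bigoplus_kI\otimes\rho_X^{\otimes k}$, and $\Phi$ is equivariant for this action. Let $Q$ act as $I\otimes V_kV_k^\top$ on the summands with $k\le L$ and as zero on the others. Then $Q$ commutes with $\rho_{\mathcal H}$ and gives the kernel $\tilde K$.

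We use three properties of the operator norm.

(a) It is subadditive.

(b) If $N(x,x')=\langle\psi(x),\psi(x')\rangle$, then

$$\|N\|_{\mathrm{op}}=\sup_{\mathbb Eb^2\le1}\|\mathbb E[b\psi]\|^2=\sup_{\|\theta\|\le1}\mathbb E\langle\theta,\psi\rangle^2\le\sup_xN(x,x).$$

(c) If $M$ is another positive semidefinite kernel, the pointwise product satisfies $\|NM\|_{\mathrm{op}}\le\|N\|_{\mathrm{op}}\sup_xM(x,x)$. To see this, write $M(x,x')=\sum_lm_l(x)m_l(x')$. The quadratic form of $NM$ at $b$ is the sum of the quadratic forms of $N$ at the functions $bm_l$. It is therefore at most

$$\|N\|_{\mathrm{op}}\sum_l\mathbb E[b^2m_l^2]=\|N\|_{\mathrm{op}}\,\mathbb E[b^2M(x,x)].$$

Let $e_j=(I-U_jU_j^\top)z_j$ be the part discarded in layer $j$, and put $N_j(x,x')=\langle e_j(x),e_j(x')\rangle$. All eigenvalues of $\mathbb E[e_je_j^\top]$ are at most $1/w$, so $\|N_j\|_{\mathrm{op}}\le1/w$ by (b). With $u=\langle\hat x,\hat x'\rangle$,

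$$\langle\phi_j(x),\phi_j(x')\rangle=u\,\langle\phi_{j-1}(x),\phi_{j-1}(x')\rangle-N_j(x,x').$$

Iterating gives $u^k-\langle\phi_k(x),\phi_k(x')\rangle=\sum_{j=1}^ku^{k-j}N_j(x,x')$. Hence

$$K-\tilde K=\sum_{j=1}^LN_j\cdot\Big(\sum_{k=j}^La_ku^{k-j}\Big)+\sum_{k>L}a_ku^k .$$

The kernel in parentheses is positive semidefinite with diagonal at most $\tau_j$. The last sum is positive semidefinite with diagonal at most $\tau_{L+1}$. Properties (a)–(c) give the bound. ∎

### A.3 Truncated Training

*Proof of Lemma 5.3.* Training with the features $Q\Phi$ is the projected flow

$$\partial_t\tilde W_t=-\nabla\mathcal L(\tilde W_t)Q,\qquad \tilde W_0=0,$$

with $\tilde W_t=\tilde W_tQ$ and $F_t=\tilde W_t\Phi$. Here $\nabla\mathcal L(W)=\mathbb E[(W\Phi-y)\Phi^\top]+\lambda W$.

**Comparison.** The loss does not increase along this flow, so $\mathbb E|F_t(x)-y|^2\le Y^2$. The omitted part of the gradient is

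$$Z_t=\nabla\mathcal L(\tilde W_t)(I-Q)=\mathbb E\big[(F_t(x)-y)\,((I-Q)\Phi(x))^\top\big].$$

The kernel $K-\tilde K$ has the feature map $(I-Q)\Phi$. Applying (b) to each row of $Z_t$ gives $\|Z_t\|^2\le\|K-\tilde K\|_{\mathrm{op}}Y^2$.

The difference $\Delta_t=W_t-\tilde W_t$ satisfies

$$\dot\Delta_t=-\Delta_t\big(\mathbb E[\Phi\Phi^\top]+\lambda\big)-Z_t,\qquad\Delta_0=0 .$$

Since $\mathbb E[\Phi\Phi^\top]$ is positive semidefinite, variation of constants yields

$$\|\Delta_t\|\le\int_0^te^{-\lambda(t-t')}\|Z_{t'}\|\,dt'\le Y\min(t,1/\lambda)\,\|K-\tilde K\|_{\mathrm{op}}^{1/2}.$$

This bounds $\|F_t-\bar f_t\|_K$.

**Equivariance.** The isometry $W\mapsto\rho_Y(g)W\rho_{\mathcal H}(g)^{-1}$ preserves $\mathcal L$, commutes with right multiplication by $Q$ and fixes $0$. By uniqueness of solutions, it fixes $\tilde W_t$. Thus $F_t$ is equivariant at all times. This is the theorem of Gerken & Kessel for the kernel $\tilde K$.

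**Closed form.** By Lemma 5.1 and the definition of $P_{\rho_k\otimes\rho_Y}$,

$$\Gamma(x,x')=\int\tilde K(x,\rho_X(g)x')\,\rho_Y(g)\,dg .$$

By equivariance, the residual at the augmented sample $(\rho_X(g)x_i,\rho_Y(g)y_i)$ is $\rho_Y(g)(F_t(x_i)-y_i)$. Equation (4) for $\tilde K$ therefore reads

$$\partial_tF_t(x)=\frac1n\sum_i\Gamma(x,x_i)\big(y_i-F_t(x_i)\big)-\lambda F_t(x).$$

Integrating gives $F_t(x)=\sum_i\Gamma(x,x_i)\beta_i(t)$ with

$$\beta_i(t)=\frac1n\int_0^te^{-\lambda(t-t')}\big(y_i-F_{t'}(x_i)\big)\,dt' .$$

Consequently $\dot\beta=(\mathbf y-\mathbf\Gamma\beta)/n-\lambda\beta$ and $\beta(0)=0$, which is solved by (7). This predictor has the form (6) with

$$R_k(r)=\sum_{i=1}^na_k(r,|x_i|)\int\rho_Y(g)\,\beta_i(t)\,\phi_k(x_i)^\top\rho_k(g)^\top dg . \tag{8}$$

Invariance of the Haar measure gives $R_k(r)\rho_k=\rho_YR_k(r)$.

For $\lambda>0$, both flows converge by strong convexity, so all statements extend to $t=\infty$. ∎

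### A.4 Main Theorem

*Proof of Theorem 5.4.* Lemma 5.2 and the choice of $L$ and $w$ give $\|K-\tilde K\|_{\mathrm{op}}\le\epsilon^2/T^2$. Both numbered claims now follow from Lemma 5.3.

Lemma 5.1 computes the hidden layers. The projectors $P_{\rho_k\otimes\rho_Y}$ have dimension at most $wm$ and are computed by (5). They yield $\mathbf\Gamma$, and one eigendecomposition of $\mathbf\Gamma$ evaluates $\beta(t)$. Each integral in (8) is the vector $P_{\rho_k\otimes\rho_Y}(\phi_k(x_i)\otimes\beta_i(t))$ reshaped into a matrix. Evaluating (6) then takes $O(Lw^2d+Lnwm)$ operations. ∎

### A.5 Black-Box Kernels

*Proof of Theorem 6.1.* Write $N=|G|$. Let $\mathcal U$ consist of the functions $u:G\to[0,1]$ whose values lie in $\{j/N,(j+1)/N\}$ for some integer $0\le j<N$. It is closed under the shifts $(gu)(h)=u(g^{-1}h)$. The input space is $G\sqcup(G\times\mathcal U)$, on which $G$ acts by left multiplication on the group coordinate. The training input is the identity $e\in G$.

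**The kernel.** For $u\in\mathcal U$, let $c_u=\min u$ and define the $G\times G$ matrix $(B_u)_{h,g}=u(g^{-1}h)-c_u$. Its entries lie in $[0,1/N]$, so its spectral norm is at most one. With $J$ the all-ones matrix,

$$E_u=(1-c_u^2)J+I-B_u^\top B_u$$

is therefore positive semidefinite. Let $\delta_g$ be the standard basis vectors of $\mathbb R^G$, and define features

$$\Phi(h)=2^{-1/2}(1,\ \delta_h,\ 0),\qquad \Phi(g,u)=2^{-1/2}(c_u,\ B_u\delta_g,\ E_u^{1/2}\delta_g).$$

The last component lies in a separate orthogonal copy of $\mathbb R^G$ for each $u$. The resulting kernel satisfies

$$K(g,h)=K\big((g,u),(h,u)\big)=\tfrac12(1+\mathbf 1_{g=h}),\qquad K\big((g,u),h\big)=\tfrac12u(g^{-1}h).$$

For $u\ne u'$, we have $K((g,u),(h,u'))=\frac12\big(c_uc_{u'}+(B_u^\top B_{u'})_{g,h}\big)$. All these values are unchanged when $g$ and $h$ are multiplied on the left by the same element, and the diagonal is one.

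**Reduction to a decision tree.** On input $(g,u)$, a request within one orbit has an answer independent of the input. A request between the two orbits reveals one specified entry of $gu$. A kernelized predictor is thus of the form $F(g,u)=\Psi(gu)$, where $\Psi$ is computed by adaptively reading entries of its argument. Invariance means $\Psi(gu)=\Psi(u)$.

Solving (4) gives $\bar f_t(x)=\beta\,N^{-1}\sum_hK(x,h)$, where

$$\beta=\int_0^te^{-t'(\lambda+1/2+1/(2N))}\,dt'\ge\int_0^1e^{-2t'}dt'>\tfrac25 .$$

So $\bar f_t(e,u)$ vanishes for $u\equiv0$ and exceeds $1/5$ for $u\equiv1$. Accuracy $1/10$ forces $\Psi$ to differ on these two constants. It therefore differs on two consecutive constants $j/N$ and $(j+1)/N$.

**Counting.** We finish with the argument of Rivest & Vuillemin (1976). For $S\subseteq G$, put $u_S=(j+\mathbf 1_S)/N$, and let

$$\mathcal A=\{S:\Psi(u_S)=\Psi(u_\emptyset)\}.$$

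Suppose that fewer than $N$ requests are made on every input. Then every leaf of the decision tree leaves some entry unread, so $\mathcal A$ is a disjoint union of subcubes of positive dimension. Hence $\sum_{S\in\mathcal A}(-1)^{|S|}=0$.

On the other hand, left translation preserves $\mathcal A$ and $|S|$. Its only fixed subsets are $\emptyset\in\mathcal A$ and $G\notin\mathcal A$. Every other orbit has size divisible by the prime dividing $N$. The sum is thus congruent to one modulo that prime, a contradiction. ∎

### A.6 High Precision

*Proof of Lemma 6.2.* Encode graphs on $v\ge3$ vertices by their normalized edge indicator vectors. Train on a single $v$-cycle $x_1$ with label $1$, and take $k=v^3$. Then

$$\bar f_\infty(x)=\frac{K_G(x,x_1)}{1+K_G(x_1,x_1)},$$

and the denominator lies in $[1,2]$.

Let $x$ have $E\ge v$ edges and put $c=(v/E)^{k/2}$. Its inner product with a relabeled cycle is their number of common edges divided by $\sqrt{vE}$. If $x$ is Hamiltonian, then $\bar f_\infty(x)\ge c/(2\,v!)$. Otherwise,

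$$\bar f_\infty(x)\le c(1-1/v)^k\le ce^{-v^2}\le c/(8\,v!).$$

Accuracy $c/(8\,v!)$ therefore decides Hamiltonicity, and it corresponds to $b=O(v^3\log v)$. ∎

### A.7 Statistical Rates

*Proof of Corollary 7.1.* Apply Theorem 5.4 with $t=\infty$, $T=n$ and $\epsilon=1/n$. By (2), $L$ and $w$ are polynomial in $n$.

Let $P=P_{\rho_{\mathcal H}}$. The unique minimizer of $\mathcal L$ is fixed by $G$, so it satisfies $W=WP$. On such $W$, the augmented loss equals the unaugmented loss with features $P\Phi$. Thus $\bar f_\infty$ is ridge regression with these features, whose kernel is $K_G$. Averaging a representation $f^\star=\langle\theta,\Phi\rangle$ over $G$ shows that $f^\star=\langle\theta,P\Phi\rangle$ with $\|\theta\|\le B$.

For Hilbert-space features of norm at most one and a well-specified model with parameter norm at most $B$, Theorem 1 of Mourtada & Rosasco (2022) gives

$$\mathcal R(\bar f_\infty)\le\Big(1+\frac1{\lambda n}\Big)^2\lambda B^2+\Big(1+\frac1{\lambda n}\Big)\frac{\sigma^2D_G(\lambda)}n .$$

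Moreover, $\sup|F-\bar f_\infty|\le Y/n$ for every dataset, and the expectation of $Y^2$ is at most $B^2+\sigma^2$. Using $\lambda n\ge1$ and the triangle inequality proves the claim. ∎

*Proof of Corollary 7.2.* Take the Matérn kernel of smoothness $\nu=s-\dim(\mathcal M)/2$. We use two published facts.

- The restriction of this kernel to $\mathcal M$ has reproducing kernel Hilbert space $H^s(\mathcal M)$, with an equivalent norm (Fuselier & Wright, 2012).
- Let $\xi_j$ be the Laplace eigenvalues on invariant functions and $V_G=\operatorname{vol}(\mathcal M/G)$. Then $\#\{j:\xi_j\le\xi\}=(c_qV_G+o(1))\,\xi^{q/2}$ as $\xi\to\infty$, where $c_q$ depends only on $q$ (Tahmasebi & Jegelka, 2023, dimension counting theorem).

By the first fact, $f^\star$ has an extension to $X$ with kernel norm at most a constant $C_1$. Averaging over $G$ makes this extension invariant without increasing its norm. Conversely, for $\theta=P\theta$, the function $\langle\theta,\Phi\rangle$ is invariant and has $H^s$ norm at most $C_2\|\theta\|$. Neither constant depends on $G$.

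The min–max principle now gives $\mu_j\le C_2^2(1+\xi_j)^{-s}$. Since $2s>q$, summation by parts and the second fact yield

$$D_G(\lambda)\le\sum_j\min\Big\{1,\frac{C_2^2}{\lambda(1+\xi_j)^s}\Big\}\le C_3V_G\,\lambda^{-q/(2s)}$$

for all sufficiently small $\lambda$, where $C_3$ depends only on $\mathcal M$ and $s$.

Choose $\lambda=(V_G/n)^{2s/(2s+q)}$. For large $n$ we have $\lambda\ge1/n$ and $D_G(\lambda)/n\le C_3\lambda$. Corollary 7.1 gives $\mathcal R(F)\le C\lambda$. ∎

**Remark (oracle model).** If $\mathcal M$ is instead presented through the eigenfunction oracles of Soleymani et al. (2025), no compression is needed. Run their estimator on all eigenfunctions with eigenvalue at most $\lambda^{-1/s}$, for the same $\lambda$. Because $\lambda\ge1/n$ and $2s>\dim\mathcal M$, Weyl's law shows that there are only $O(n)$ of these. The squared bias is at most $\lambda$. There are $(c_qV_G+o(1))\lambda^{-q/(2s)}$ invariant coefficients, each estimated with variance at most $(\sigma^2+\|f^\star\|_\infty^2)/n$. The risk is again $O(\lambda)$, so the first question has a positive answer in that model as well.
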